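\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\title{The classical cost of Born machines and shallow quantum circuits\\[.2cm]
\large\textit{sharp exponents for approximation by hidden Markov models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Born machines and locally purified states of constant rank can represent probability distributions that no hidden Markov model (HMM) of constant size represents exactly. We determine how large this advantage is once an error is allowed. For any fixed total variation error between zero and one, an HMM needs in the worst case $\Theta(N^{r-1})$ hidden states to approximate a complex Born machine or locally purified state of fixed rank $r$ on $N$ variables. The exponent is $(r-1)/2$ for real tensors, and $(r-2)/2$ for general tensor trains. Thus complex numbers square the classical cost, and purification leaves it unchanged. For one-dimensional qubit circuits of depth $D$ the cost is $\Theta(N^{2^{D-1}-1})$. Our bounds remain valid when the rank grows with $N$. They show that HMMs of polynomial size can approximate all circuits of a given depth only if that depth is bounded, and that logarithmic depth already forces $\exp(N^{\Omega(1)})$ hidden states. We also obtain the exact power law by which the worst-case excess log-loss of an HMM decays with its size. The growth with $N$ is invisible to the matrix ranks used in earlier separations, and we prove it by a martingale argument along the whole chain.
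\end{abstract}

\section{Introduction}

A probability distribution over many variables can be stored and manipulated only if it has a compact description. Tensor networks supply several such descriptions with tractable likelihoods. Some are classical: a tensor train, or matrix product state (MPS), with non-negative entries is a hidden Markov model (HMM). Others come from quantum mechanics: Born machines and locally purified states (LPS) describe measurements on the output of local quantum circuits. A basic question about the quantum models is how large an HMM must be to replace them.

Glasser, Sweke, Pancotti, Eisert and Cirac \cite{Glasser} studied this question for exact representations. They exhibited Born machines of rank two on $N$ variables that require $\Omega(N)$ hidden states, and related Born machines to circuits of fixed depth. They left open what happens to their separations under approximation. This is the case that matters for learning, since a separation that disappears at small error cannot be seen in data.

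Several lower bounds on classical memory are known. Communication complexity gives robust separations that are exponential in a power of the quantum dimension \cite{Ambainis}. Contextuality gives separations for stabilizer processes and for trainable sequence models \cite{Karanjai,Gao,Anschuetz}, and Hankel ranks give exact quadratic ones \cite{Slim}. In these results the gap grows with the size of the quantum model. For a quantum system of fixed size, the classical memory is known to be unbounded in the limit of exact simulation \cite{Galvao,Hardy,Monras}, and Montina showed that an exact Markovian hidden-variable description of an $r$-level system needs $2r-2$ continuous coordinates \cite{Montina}. To our knowledge, the growth with $N$ of the number of hidden states needed at constant error has not been determined before.

In this work we determine that growth for every factorization considered in \cite{Glasser}, and for the circuits themselves:
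\begin{itemize}
\item \textbf{Tensor networks.} At fixed rank $r$ and fixed error, the worst-case number of hidden states grows as $N^\kappa$. Here $\kappa=r-1$ for complex Born machines and LPS, $\kappa=(r-1)/2$ for real ones, and $\kappa=(r-2)/2$ for MPS with entries of either sign.
\item \textbf{Local quantum circuits.} For brickwork circuits of depth $D$ on a line of qubits, $\kappa=2^{D-1}-1$, and half of this for real gates. Circuits of depth $2$, $3$, $4$ and $5$ thus cost $\Theta(N)$, $\Theta(N^3)$, $\Theta(N^7)$ and $\Theta(N^{15})$ hidden states.
\end{itemize}
The upper and lower bounds match up to constant factors, except when $\kappa=1/2$, where a factor $\sqrt{\log N}$ remains for binary variables. The lower bounds hold for every total variation error below one, and against HMMs whose parameters change from site to site.

Section~\ref{sec:models} defines the models and the cost of approximating them. Section~\ref{sec:relations} recalls their connection with HMMs and circuits. Section~\ref{sec:results} states the results and sketches the method. Complete proofs are in the supplementary material.

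\section{Tensor-network models and their approximation}\label{sec:models}

Let $P$ be a probability mass function of $N$ variables $X_1,\dots,X_N$, each with $d$ values. We use the factorizations and the notation of \cite{Glasser}. Below, every $A$ is a matrix over $\mathbb F$ with at most $r$ rows and columns. The first matrix in a product is a row vector and the last is a column vector.
\begin{enumerate}
\item \textbf{Matrix product state.} For $\mathbb F\in\{\R_{\ge0},\R\}$, the TT-rank$_{\mathbb F}$ of $P$ is the least $r$ such that
\[ P(x)=A_{1,x_1}\cdots A_{N,x_N}. \]
\item \textbf{Born machine.} For $\mathbb F\in\{\R,\C\}$, the Born-rank$_{\mathbb F}$ is the least $r$ such that
\[ P(x)=|A_{1,x_1}\cdots A_{N,x_N}|^2. \]
\item \textbf{Locally purified state.} For $\mathbb F\in\{\R,\C\}$, the puri-rank$_{\mathbb F}$ is the least $r$ such that
\[ P(x)=\sum_{b_1,\dots,b_N}|A^{b_1}_{1,x_1}\cdots A^{b_N}_{N,x_N}|^2, \]
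where the indices $b_i$ have any finite range.
\end{enumerate}
A \emph{flattening} of a tensor is the matrix with rows indexed by $(x_1,\dots,x_i)$ and columns by $(x_{i+1},\dots,x_N)$. Over $\R$ or $\C$, a tensor is an MPS of rank at most $r$ exactly when all its flattenings have rank at most $r$ \cite{Oseledets}.

We measure errors by the total variation distance $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, and by the divergence $\KL(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$, which is the excess log-loss of $Q$ on data from $P$. For $0<\varepsilon<1$, the \emph{classical cost} of $P$ is
\begin{equation}
H_\varepsilon(P)=\min\{\text{TT-rank}_{\R_{\ge0}}(Q):\ Q\text{ a distribution with }\TV(P,Q)\le\varepsilon\}.
\end{equation}
The order of the variables is fixed throughout.

\section{Hidden Markov models and quantum circuits as tensor networks}\label{sec:relations}

\subsection{Non-negative matrix product states are generators with bounded memory}

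An HMM with $K$ hidden states has TT-rank$_{\R_{\ge0}}$ at most $K$. Conversely, a non-negative MPS of rank $K$ is an HMM with at most $dK$ states \cite{Glasser}. We therefore identify the two, and call the values of the bond indices hidden states. Leaving these indices unsummed defines a joint distribution of visible variables and hidden states. Under it, the two sides of a bond are independent given the hidden state on that bond.

Any randomized procedure that emits $X_1,\dots,X_N$ in order, and retains one of at most $K$ configurations between emissions, has this form. Lower bounds on $\log_2H_\varepsilon$ thus apply to the number of bits in the state of any recurrent generator, however complicated its update rule.

\subsection{Circuits of depth $D$ are Born machines of rank $2^{D-1}$}\label{sec:circuits}

A brickwork circuit of depth $D$ acts on $|0\rangle^{\otimes N}$ with $D$ layers of arbitrary two-qubit gates. Odd layers act on the pairs $(1,2),(3,4),\dots$ and even layers on $(2,3),(4,5),\dots$. All qubits are then measured in the computational basis.

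Merge each pair on which the last layer acts into one variable with four values. The remaining cuts are crossed only by gates of the layers $D-1,D-3,\dots$. Each such gate multiplies the Schmidt rank by at most $4$, or by at most $2$ if it lies in the first layer. The merged distribution therefore has Born rank at most
\[ r=2^{D-1} \]
over the field of the gates. A non-negative MPS of rank $K$ on the merged variables gives one of rank at most $2K$ on the original bits: inside a pair, store the incoming hidden state and the first bit.

\section{Approximate expressive power of tensor-network representations}\label{sec:results}

By a \emph{class} we mean a row of Table~\ref{tab:main}, with its parameters $r$ and $\kappa$. The letter $C$ denotes a sufficiently large absolute constant.

\begin{table}[ht]
\centering
\caption{The exponent of the classical cost $N^\kappa$.}\label{tab:main}
\begin{tabular}{lll}
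\toprule
Class of distributions & Range & $\kappa$\\
\midrule
TT-rank$_\R\le r$ & $r\ge3$ & $(r-2)/2$\\
Born-rank$_\R\le r$ & $r\ge2$ & $(r-1)/2$\\
puri-rank$_\R\le r$ & $r\ge2$ & $(r-1)/2$\\
Born-rank$_\C\le r$ & $r\ge2$ & $r-1$\\
puri-rank$_\C\le r$ & $r\ge2$ & $r-1$\\
Circuits of depth $D$, real gates & $D\ge2$, $r=2^{D-1}$ & $(2^{D-1}-1)/2$\\
Circuits of depth $D$, complex gates & $D\ge2$, $r=2^{D-1}$ & $2^{D-1}-1$\\
\bottomrule
\end{tabular}
\end{table}

We begin with the upper bound. It holds for every alphabet size and controls the likelihood of each individual sample.

\begin{proposition}\label{prop:upper}
Let $P$ be a distribution on $N$ variables in one of the classes, and let $0<\delta<1$. There is a distribution $Q$ with TT-rank$_{\R_{\ge0}}$ at most $(r^C/\delta)^\kappa$ such that
\[ Q(x)\ge(1-\delta)^NP(x)\qquad\text{for all }x. \]
In particular, $H_\varepsilon(P)\le(r^CN/\varepsilon)^\kappa$.
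\end{proposition}

Our main result is that none of these exponents can be lowered.

\begin{proposition}\label{prop:lower}
Consider any class, any $N\ge2$ and any $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] The class contains a distribution $P$ on $N$ binary variables with
\[ H_\varepsilon(P)\ge\left(\frac{N}{r^C\,\log N\,\log\frac{2}{1-\varepsilon}}\right)^{\kappa}. \]
\item[(b)] If $\kappa\ge1$, it contains a distribution $P$ on $N$ binary variables with $H_\varepsilon(P)\ge cN^\kappa$, where $c>0$ depends only on $r$ and $\varepsilon$.
\end{enumerate}
\end{proposition}

For $\kappa\ge1$, the optimal classical memory is therefore $\kappa\log_2N+O_{r,\varepsilon}(1)$ bits. A single qubit on the bond of a Born machine is worth $\log_2N+O_\varepsilon(1)$ classical bits. Part (a) is uniform in $r$, so it also covers growing depth. If $D\to\infty$, however slowly, the worst-case cost exceeds every polynomial in $N$. Taking $r$ of order $N^{1/(2C)}$ gives circuits of depth $O(\log N)$ with cost $\exp(N^{\Omega(1)})$.

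Next we consider an HMM that is too small to reach constant total variation error, and ask how much likelihood it loses per variable.

\begin{proposition}\label{prop:scaling}
Fix a class with $\kappa\ge1$. There are constants $c_1,c_2,K_0>0$, depending only on $r$, such that for all $K\ge K_0$ and $N\ge c_2K^{1/\kappa}$,
\[ c_1K^{-1/\kappa}\le\sup_P\ \inf_Q\ \frac{\KL(P\|Q)}{N}\le c_2K^{-1/\kappa}. \]
Here $P$ ranges over the distributions of the class on $N$ binary variables, and $Q$ over the distributions with TT-rank$_{\R_{\ge0}}$ at most $K$.
\end{proposition}

For comparison, we record an elementary bound in the opposite direction.

\begin{proposition}\label{prop:reverse}
Every distribution on $N$ variables with TT-rank$_{\R_{\ge0}}$ at most $r$ is within total variation distance $\varepsilon$ of a real Born machine of rank at most $(C\log(2rN/\varepsilon))^{2r}$.
\end{proposition}

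In the exact setting, an HMM with two states can require a real Born machine of exponential rank \cite{Glasser}. Under approximation the comparison at fixed rank favors Born machines: they replace an HMM at polylogarithmic cost, while the reverse costs a power of $N$.

The exponents have a geometric meaning. In each class, $2\kappa$ is the dimension of the set of extreme states on a bond: a sphere for general MPS, and real or complex projective space for the quantum models. With $K$ hidden states this set can be covered to within a distance $\eta\approx K^{-1/(2\kappa)}$. Randomized rounding cancels errors of first order in $\eta$. Because the set is curved, a loss of order $\eta^2$ per step remains, and $N\eta^2\lesssim1$ requires $K\gtrsim N^\kappa$. Purification adds no extreme states, so it does not change $\kappa$. The proof of Proposition~\ref{prop:upper} follows this picture. It combines the description of HMMs by invariant polytopes \cite{Heller} with the approximation of convex bodies by polytopes \cite{Dudley,Bronshtein}.

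The lower bounds cannot be obtained by unfolding a hard matrix into a tensor, as was done in \cite{Glasser,Cuevas}. Indeed, Proposition~\ref{prop:upper} with $N=2$ approximates any single flattening with a non-negative rank that does not depend on the length of the chain. A further difficulty is that an HMM generates its own symbols. Its hidden state may anticipate or influence later outputs, and need not resemble a quantum state.

We sketch how we deal with this. In our distributions, independent random symbols select rotations $g_1,\dots,g_T$ of a vector $v_t=g_t\cdots g_1v_0$, and the last few variables measure $v_T$. Given any approximating HMM, with hidden state $h_t$ after step $t$, put $m_t=\E[v_t\mid h_t]$. Conditional independence across the bonds gives
\begin{equation}
\sum_{t=1}^T\E\,|g_tm_{t-1}-m_t|^2\le1,
\end{equation}
and the final measurement prevents the $m_t$ from being small. So a substantial fraction of rotation sequences can be followed, with errors of order $T^{-1/2}$ per step, through sets of only $K$ points. If $K\ll T^\kappa$, these sets are sparse at that scale, and we show that only an exponentially small fraction of sequences can be followed. This last step is modeled on the confinement bound for walks on expanders \cite{AKS}. Part (a) of Proposition~\ref{prop:lower} uses only elementary estimates. Part (b) uses the spectral gap theorem of Bourgain and Gamburd \cite{BG}.

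For circuits, the rotations are implemented by gate teleportation \cite{GC}, with the circuit read along the space direction as in work on dual-unitary circuits \cite{HoChoi,Stephen}. The Pauli errors of teleportation are left uncorrected, and they supply the randomness that we need.

\section{Conclusion}

We have found the exponent with which the size of an HMM must grow in order to approximate each of the other tensor-network models of \cite{Glasser}, and one-dimensional quantum circuits of each depth. The advantage of these models survives any fixed error below one. At constant rank or depth it is polynomial, with a degree that is linear in the rank and exponential in the depth.

The results are worst-case statements for a fixed order of the variables. They leave open the cost of a generic Born machine, the optimal dependence on $\varepsilon$ as $\varepsilon\to0$, and the logarithmic factor at $\kappa=1/2$. It would also be interesting to know whether the same exponents hold against non-negative networks on arbitrary trees.

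\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. In every class $r\ge2$ and $\kappa\ge1/2$, so absolute constants can be absorbed into factors $r^{O(1)}$ or $r^{O(\kappa)}$.

\section{Proofs of the upper bounds}

\subsection{Tensor networks are approximately hidden Markov models}

Proposition~\ref{prop:upper} rests on the following lemma.

\begin{lemma}\label{lem:round}
Let $P$ belong to one of the first five classes of Table~\ref{tab:main}, and let $0<\delta<1$. For $0\le i\le N$ there are a convex set $\mathcal B_i$ of distributions of $(X_{i+1},\dots,X_N)$ and a subset $\mathcal E_i\subseteq\mathcal B_i$ of size at most $(r^{O(1)}/\delta)^\kappa$ such that:
\begin{enumerate}
\item[(i)] $\mathcal E_0=\mathcal B_0=\{P\}$;
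\item[(ii)] conditioning a member of $\mathcal B_{i-1}$ on a value of $X_i$ of positive probability gives a member of $\mathcal B_i$;
\item[(iii)] for every $p\in\mathcal B_i$ there is $p'\in\operatorname{conv}\mathcal E_i$ with $p'\ge(1-\delta)p$ entrywise.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Born machines and LPS.} A Born machine is an LPS of the same rank, so consider an LPS. For a suffix $y$ let $F_y=\sum_ba_ba_b^\dagger$, where $a_b=A^{b_{i+1}}_{i+1,y_{i+1}}\cdots A^{b_N}_{N,y_N}$. Let $\mathcal B_i$ consist of the distributions of the form $y\mapsto\Tr(\rho F_y)$, with $\rho$ positive semidefinite over the field of the LPS. Property (i) is clear. Property (ii) holds because conditioning on $X_i=x$ replaces $\rho$ by a multiple of $\sum_b(A^b_{i,x})^\dagger\rho A^b_{i,x}$.

Put $F=\sum_yF_y$. The substitution $\rho\mapsto F^{1/2}\rho F^{1/2}$ shows that $\mathcal B_i$ is an affine image of the set $\mathcal D$ of density matrices on the support of $F$. Let $r'\le r$ be the dimension of this support.

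We construct a net of pure states. Scale a nonzero vector so that a coordinate of largest modulus equals $1$. The other coordinates are described by at most $2\kappa$ real numbers in $[-1,1]$, which we round to a grid of spacing $\sqrt\delta/r$. This moves a vector of norm at least $1$ by at most $\sqrt{\delta/r}$. After normalization we obtain at most $r(16r^2/\delta)^\kappa$ unit vectors $\phi$ such that every unit vector $\psi$ has $|\langle\phi,\psi\rangle|^2\ge1-\delta/r$ for one of them.

Let $W$ be self-adjoint, with extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$. A net vector $\phi$ close to its top eigenvector satisfies
\[
\langle\phi,W\phi\rangle\ge\lambda_{\max}-\frac\delta r(\lambda_{\max}-\lambda_{\min})\ge(1-\delta)\lambda_{\max}+\delta\,\frac{\Tr W}{r'}.
\]
By comparison of support functions, the convex hull of the projectors $\phi\phi^\dagger$ contains $(1-\delta)\mathcal D+\delta I/r'$. Their images form a set $\mathcal E_i$ satisfying (iii).

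\emph{General MPS.} Let $\mathcal B_i$ be the set of probability vectors in the row space of the $i$-th flattening of $P$. Properties (i) and (ii) follow by linearity. The set $\mathcal B=\mathcal B_i$ is compact and convex, of dimension $k\le r-1$, and we may assume $k\ge1$. By John's theorem there are affine coordinates in which $\mathcal B$ contains the unit ball and lies in the concentric ball of radius $k$.

We follow \cite{Bronshtein}. Take a $\sqrt\delta$-net of the sphere of radius $k+1$. A grid on the faces of the circumscribed cube, projected radially, gives one with at most $2k(r^{O(1)}/\delta)^{(k-1)/2}$ points. Let $\mathcal E_i$ consist of the nearest points in $\mathcal B$ to the points of the net.

Given a unit vector $u$, let $p$ maximize $\langle u,\cdot\rangle$ on $\mathcal B$, so that $\langle u,p\rangle\ge1$. Choose $s\ge1$ such that $y=p+su$ lies on the sphere. Let $y'$ be a net point within $\sqrt\delta$ of $y$, and let $p'$ be its nearest point in $\mathcal B$. Since $\langle y'-p',p-p'\rangle\le0$,
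\[
s\langle u,p-p'\rangle\le\langle(y-p)-(y'-p'),p-p'\rangle\le\sqrt\delta\,|p-p'|-|p-p'|^2\le\delta.
\]
Hence $\langle u,p'\rangle\ge(1-\delta)\langle u,p\rangle$. It follows that $\operatorname{conv}\mathcal E_i$ contains $(1-\delta)\mathcal B+\delta p_0$, where $p_0\in\mathcal B$ is the distribution at the origin of the coordinates. This gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Section~\ref{sec:circuits} it suffices to treat the first five classes. Use $\mathcal E_i$ as the set of hidden states after site $i$. In state $p\in\mathcal E_{i-1}$, emit $x$ with its marginal probability $p(x)$. Apply (iii) to the conditional distribution $p(\cdot\mid x)$, and choose the next state according to the resulting convex weights.

Let $Q_p$ be the distribution of the suffix generated from state $p$. We claim that $Q_p\ge(1-\delta)^{N-i}p$ for $p\in\mathcal E_i$. This is trivial for $i=N$. If it holds for $i$, then for $p\in\mathcal E_{i-1}$,
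\[
Q_p(x,y)\ge p(x)\,(1-\delta)^{N-i}\,(1-\delta)\,p(y\mid x),
\]
which is the claim for $i-1$. At $i=0$ we get $Q\ge(1-\delta)^NP$. Therefore $\TV(P,Q)\le N\delta$, and the last assertion follows with $\delta=\varepsilon/N$.
\end{proof}

\subsection{Hidden Markov models are approximately Born machines}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Put $\delta=\varepsilon/(4\sqrt N)$. Across a cut, write
\[ P(x,y)=P(x)\sum_{h=1}^ra_h(x)P(y\mid h),\qquad a_h(x)=P(h\mid x). \]
Set every $a_h(x)<\delta^2/r$ to zero. This removes mass at most $\delta^2$, so it changes the entrywise square root $\sqrt P$ by at most $\delta$ in Frobenius norm.

Group the rows $x$ according to which $a_h(x)$ vanish and which dyadic intervals contain the others. There are at most $O(\log(r/\delta))^r$ groups. Within a group, $a_h(x)=c_h(1+t_h(x))$ with constants $c_h\ge0$ and $|t_h(x)|\le1/3$. Each nonzero entry of the square root then equals
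\[
\sqrt{P(x)}\,\Big(\sum_hc_hP(y\mid h)\Big)^{1/2}\Big(1+\sum_hw_h(y)t_h(x)\Big)^{1/2},
\]
where $w(y)$ is a probability vector. Truncating the Taylor series of the last factor at degree $\ell=O(\log(1/\delta))$ gives relative error at most $\delta$, and rank at most $(\ell+1)^r$ on the group.

Every flattening of $\sqrt P$ is thus within $2\delta$ of a matrix of the claimed rank. If each flattening of a tensor is within $\xi$ of rank $R$, then the tensor is within $\xi\sqrt{N-1}$ of an MPS of rank $R$ \cite[Theorem 2.2]{Oseledets}. After normalization we obtain a real MPS $\psi$ of unit norm with $|\psi-\sqrt P|\le4\delta\sqrt N=\varepsilon$. By Cauchy--Schwarz, $\TV(\psi^2,P)\le|\psi-\sqrt P|$.
\end{proof}

\section{Proofs of the lower bounds}

To each class we attach a Euclidean space $V$, a compact group $G$ acting orthogonally on $V$, and generators $J_1,\dots,J_w$ of this action.
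\begin{itemize}
\item For general MPS, $V=\R^{r-1}$ and $G=SO(r-1)$. The generators are $e_ie_j^\top-e_je_i^\top$ for $i<j$.
\item For the other classes, $V$ is the space of traceless real symmetric, or traceless Hermitian, $r\times r$ matrices. The group $G=SO(r)$, or $G=SU(r)$, acts by conjugation. We take $J_ju=\frac12[L_j,u]$, where $L_1,\dots,L_w$ is an orthogonal basis of the Lie algebra with $\|L_j\|\le1\le|L_j|$. For circuits we take $L_j=\mathrm iS_j$, where $S_j$ runs over the non-identity Pauli strings, or over those with an odd number of factors $Y$ in the real case.
\end{itemize}
In all cases $\|J_j\|\le1$ and $2\kappa\le w\le r^2$. We identify matrices that have the same action on $V$, and we put
\[ \beta=\frac1{2r^2},\qquad\tau=\frac\beta{16},\qquad\Lambda=\frac{128}{\beta^3}. \]

We call a distribution $P$ \emph{driven}, with $T$ steps, if its variables split into consecutive blocks $x_1,\dots,x_T,z$ with the following properties. The blocks $x_t$ are independent, and each determines an orthogonal map $g_t=g_t(x_t)$ of $V$. Moreover, there are a unit vector $v_0$ and vectors $e(z)\in V$ of norm at most $1$ such that $v_t=g_t\cdots g_1v_0$ satisfies
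\begin{equation}\label{eq:readout}
\E_P\langle e(z),v_T\rangle\ge\beta.
\end{equation}

Lemmas~\ref{lem:track} and \ref{lem:confine} give a criterion for a driven distribution to be far from all small HMMs. Lemmas~\ref{lem:ball} and \ref{lem:gap} verify it for two kinds of steps. Lemmas~\ref{lem:teleport} and \ref{lem:realize} realize these steps in every class, and Lemma~\ref{lem:copies} amplifies the error.

\subsection{An approximating hidden Markov model tracks the rotations}

\begin{lemma}\label{lem:track}
Let $P$ be driven, and let $Q$ have TT-rank$_{\R_{\ge0}}$ at most $K$ and satisfy $\TV(P,Q)\le\tau$. Then there are sets $\mathcal U_0,\dots,\mathcal U_T$, each of at most $K$ unit vectors, with the following property. With probability at least $\tau$ under $P$, there exist $u_t\in\mathcal U_t$ such that
\begin{equation}\label{eq:path}
\sum_{t=1}^T|g_tu_{t-1}-u_t|^2\le\Lambda.
\end{equation}
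\end{lemma}

\begin{proof}
We work under the joint distribution of the visible variables and hidden states of $Q$. Let $h_t$ be the hidden state on the bond after block $x_t$, with $h_0$ constant. Put $m_t=\E[v_t\mid h_t]$. This random vector takes at most $K$ values. Let $\mathcal U_t$ be the set of its nonzero values, normalized.

Let $\mathcal F_t$ be generated by $h_t,\dots,h_T$ and $x_{t+1},\dots,x_T$. These $\sigma$-algebras increase as $t$ decreases. Given $h_t$, the vector $v_t$ is independent of the other generators of $\mathcal F_t$. Therefore
\[ Y_t:=\E[v_T\mid\mathcal F_t]=g_T\cdots g_{t+1}m_t. \]
The sequence $Y_T,Y_{T-1},\dots,Y_0$ is a martingale in the unit ball, with $|Y_t|=|m_t|$ and $|Y_{t-1}-Y_t|=|g_tm_{t-1}-m_t|$. Its increments are orthogonal, so
\begin{equation}\label{eq:energy}
\E\sum_{t=1}^T|g_tm_{t-1}-m_t|^2\le1.
\end{equation}

Given $h_T$, the block $z$ is independent of $v_T$. Together with \eqref{eq:readout}, this gives
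\[
\E|Y_T|\ge\E\langle e(z),m_T\rangle=\E\langle e(z),v_T\rangle\ge\beta-2\tau\ge\beta/2.
\]
Stop the martingale when its norm first falls below $\beta/4$, or at $t=0$ if it never does. The norm is a submartingale, so optional stopping gives
\[ \beta/2\le\beta/4+\Pr\big[\,|m_t|\ge\beta/4\text{ for all }t\,\big]. \]
By Markov's inequality, the sum in \eqref{eq:energy} exceeds $8/\beta$ with probability at most $\beta/8$. So with probability at least $\beta/8$, all $|m_t|\ge\beta/4$ and the sum is at most $8/\beta$.

For nonzero vectors $a,b$ we have $|a-b|^2\ge|a||b|\,\big|a/|a|-b/|b|\big|^2$. On the above event the vectors $u_t=m_t/|m_t|$ therefore satisfy \eqref{eq:path}. The existence of such vectors is an event depending only on $x_1,\dots,x_T$. Its probability under $P$ is thus at least $\beta/8-\tau=\tau$.
\end{proof}

For a random orthogonal map $g$, a scale $\eta>0$ and finite sets $\mathcal U,\mathcal U'$ of unit vectors, define the matrix
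\begin{equation}\label{eq:kernel}
M_g(u',u)=\E\exp\big(-|gu-u'|^2/\eta^2\big),\qquad u\in\mathcal U,\ u'\in\mathcal U'.
\end{equation}
A set is \emph{$\eta$-separated} if its points are at mutual distance at least $\eta$.

\begin{lemma}\label{lem:confine}
Let $P$ be driven and let $\eta=\sqrt{\Lambda/T}$. Suppose that $Ke^{-T}<\tau$. Suppose also that, under $P$, we have $\|M_{g_t}\|\le e^{-10}$ for all $t$ and all $\eta$-separated sets $\mathcal U,\mathcal U'$ of size at most $K$. Then $\TV(P,Q)>\tau$ for every $Q$ with TT-rank$_{\R_{\ge0}}$ at most $K$.
\end{lemma}

\begin{proof}
Otherwise, take the sets of Lemma~\ref{lem:track} and replace each by a maximal $\eta$-separated subset. Every $u_t$ moves by at most $\eta$, so the sum in \eqref{eq:path} becomes at most $(\sqrt\Lambda+2\eta\sqrt T)^2=9T\eta^2$. A union bound over the paths through the new sets, and the independence of the $g_t$, give
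\[
\tau\le e^{9T}\,\E_P\sum_{u_0,\dots,u_T}\prod_{t=1}^Te^{-|g_tu_{t-1}-u_t|^2/\eta^2}
=e^{9T}\,\mathbf 1^\top M_{g_T}\cdots M_{g_1}\mathbf 1\le Ke^{-T}.
\]
This is a contradiction.
\end{proof}

\subsection{Random rotations cannot be tracked with few points}

Put $\omega=1/(2r^{3/2})$ and $\alpha=\omega/(2w^3)$. For an integer $\ell\ge1$ define
\begin{equation}\label{eq:gtheta}
g(\theta)=e^{\theta_wJ_w}\cdots e^{\theta_1J_1},\qquad\theta_j=\alpha\sum_{i=1}^\ell\pm2^{-i},
\end{equation}
where all $w\ell$ signs are independent and uniform. Each $\theta_j$ is uniform on $2^\ell$ points of $[-\alpha,\alpha]$ with spacing $2\alpha/2^\ell$.

\begin{lemma}\label{lem:ball}
For all unit vectors $u,u'\in V$ and all $\eta>0$,
\[ \E\exp\big(-|g(\theta)u-u'|^2/\eta^2\big)\le\big(2^{-\ell}+32r^{11}\eta\big)^{2\kappa}. \]
\end{lemma}

\begin{proof}
Let $k=2\kappa$, and let $\mathcal J$ be the matrix with columns $J_1u,\dots,J_wu$.

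We first show that $\mathcal J$ has at least $k$ singular values that are at least $\omega$. For $V=\R^{r-1}$ this follows from $\mathcal J\mathcal J^\top=I-uu^\top$. In the other cases let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $u$. Since $u$ is traceless and of unit norm, $\lambda_1-\lambda_r\ge r^{-1/2}$. Some consecutive gap is then at least $r^{-3/2}$, and at least $r-1$ pairs $i<j$ lie on opposite sides of it. In an eigenbasis of $u$, the map $L\mapsto[L,u]$ multiplies the entry $L_{ij}$ by $\lambda_j-\lambda_i$. Each such pair thus contributes one real direction, or two in the complex case, on which $\frac12[\cdot,u]$ has singular value at least $\omega$. The basis $L_j$ is orthogonal with $|L_j|\ge1$, so the claim follows.

Next we select $k$ columns. Let $B$ be the $k\times w$ matrix whose rows are the top $k$ right singular vectors of $\mathcal J$, so that $|\mathcal J\theta|\ge\omega|B\theta|$. Choose a set $\mathcal I$ of $k$ columns maximizing $|\det B_{\mathcal I}|$. By Cramer's rule, $B=B_{\mathcal I}Z$ with all entries of $Z$ in $[-1,1]$, so $\|Z\|\le w$. The rows of $B$ are orthonormal, so the least singular value of $B_{\mathcal I}$ is at least $1/w$. Hence $|\mathcal J\theta|\ge(\omega/w)|\theta|$ for every $\theta$ supported on $\mathcal I$.

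On the cube $[-\alpha,\alpha]^w$, the $j$-th partial derivative of $\theta\mapsto g(\theta)u$ differs from $J_ju$ by at most $w\alpha$. The Jacobian therefore differs from $\mathcal J$ by at most $w^{3/2}\alpha\le\omega/(2w)$ in operator norm. If two points $\theta,\theta^*$ of the cube agree outside $\mathcal I$, integration along the segment between them gives
\[ |g(\theta)u-g(\theta^*)u|\ge\frac\omega{2w}|\theta-\theta^*|. \]

Condition on the coordinates outside $\mathcal I$, and let $\theta^*$ minimize $|g(\theta^*)u-u'|$ on this slice of the cube. By the triangle inequality, $|g(\theta)u-u'|\ge\frac\omega{4w}|\theta-\theta^*|$ on the slice. The conditional expectation is thus at most
\[ \prod_{j\in\mathcal I}\E\exp\Big(-\frac{\omega^2(\theta_j-\theta_j^*)^2}{16w^2\eta^2}\Big). \]
The sum of a non-negative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. Each factor is therefore at most
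\[
2^{-\ell}+\frac1{2\alpha}\cdot\frac{4\sqrt\pi\,w\eta}{\omega}=2^{-\ell}+\frac{4\sqrt\pi\,w^4\eta}{\omega^2}\le2^{-\ell}+32r^{11}\eta.\qedhere
\]
\end{proof}

A step of the form \eqref{eq:gtheta} needs a number of bits that grows with $\log(1/\eta)$. To work with a constant number of bits, we use a spectral gap. Call a finite set $\Gamma\subset G$ \emph{expanding} if there is $c>0$ such that
\begin{equation}\label{eq:kazhdan}
\max_{\gamma\in\Gamma}|\pi(\gamma)f-f|\ge c|f|
\end{equation}
for every continuous unitary representation $\pi$ of $G$ and every $f$ orthogonal to the invariant vectors.

The theorem of Bourgain and Gamburd \cite{BG} states the following. If finitely many matrices with algebraic entries generate a dense subgroup of $SU(m)$, $m\ge2$, then the operator that averages over these matrices and their inverses has a spectral gap on $L^2(SU(m))$. By the Peter--Weyl theorem, such a set is expanding.

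Let $\cos\varphi=3/5$, so that $\varphi/\pi$ is irrational. For $SU(r)$ we take the rotations by $\varphi$ in the coordinate planes, together with the matrices $\operatorname{diag}(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})$ on these planes. They generate a dense subgroup, so they are expanding.

For $SO(m)$ with $m\ge3$ we take the rotations alone. When $m=3$ they are expanding, by lifting to $SU(2)$. For general $m$, suppose that they all move $f$ by at most $\xi$. By the case $m=3$, every element of a coordinate subgroup $SO(3)$ moves $f$ by $O(\xi)$. Every element of $SO(m)$ is a product of at most $m^2$ rotations in coordinate planes, so it moves $f$ by $O(m^2\xi)$. Averaging over the group gives $|f|=O(m^2\xi)$, which is \eqref{eq:kazhdan}.

Thus $G$ has an expanding set $\Gamma$ whenever $\kappa\ge1$, and we fix one. Call a finitely supported distribution $\mu$ on $G$ \emph{admissible} if its support contains the identity and generates a group containing $\Gamma$.

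\begin{lemma}\label{lem:gap}
Let $\kappa\ge1$ and let $\mu$ be admissible. There is an integer $s$, depending only on $\mu$ and $r$, such that the product $g$ of $s$ independent samples from $\mu$ satisfies
\[ \|M_g\|\le\tfrac12e^{-10}+K(32r^{11}\eta)^{2\kappa} \]
for every $\eta>0$ and all $\eta$-separated sets $\mathcal U,\mathcal U'$ of size at most $K$.
\end{lemma}

\begin{proof}
Let $\pi$ be the representation of $G$ on $L^2(V)$. Let $\pi(\mu)$ be its average under $\mu$, and let $\Pi$ be its Haar average, which projects onto the invariant functions. For every $f$ and every $\gamma$ in the support of $\mu$,
\[
|f|^2-|\pi(\mu)f|^2=\tfrac12\sum_{a,b}\mu(a)\mu(b)|\pi(a)f-\pi(b)f|^2\ge\mu(1)\mu(\gamma)|\pi(\gamma)f-f|^2.
\]
Each element of $\Gamma$ is a word of bounded length in the elements of the support and their inverses. By \eqref{eq:kazhdan} and the triangle inequality, it follows that $\lambda:=\|\pi(\mu)-\Pi\|<1$. Hence $\|\pi(\mu)^s-\Pi\|\le\lambda^s$.

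Let $f_u\in L^2(V)$ be the unit vector proportional to $y\mapsto\exp(-2|y-u|^2/\eta^2)$. Then $\pi(g)f_u=f_{gu}$ and $\langle f_{u'},f_u\rangle=\exp(-|u-u'|^2/\eta^2)$. If $F$ and $F'$ are the operators with columns $(f_u)_{u\in\mathcal U}$ and $(f_{u'})_{u'\in\mathcal U'}$, we have
\[ M_g=F'^\dagger(\pi(\mu)^s-\Pi)F+F'^\dagger\Pi F. \]

By comparison of volumes, an $\eta$-separated set has at most $(2j+3)^{\dim V}$ points in a ball of radius $(j+1)\eta$. The row sums of the Gram matrices $F^\dagger F$ and $F'^\dagger F'$ are therefore at most $C_V=\sum_{j\ge0}(2j+3)^{\dim V}e^{-j^2}$. So the first term has norm at most $C_V\lambda^s$, which is at most $\frac12e^{-10}$ for large $s$.

The entries of the second term are given by \eqref{eq:kernel} with a Haar-random element of $G$. Multiplying this element on the left by an independent $g(\theta)$ does not change its distribution. Lemma~\ref{lem:ball} with $\ell\to\infty$ thus bounds each entry by $(32r^{11}\eta)^{2\kappa}$. The norm is at most $K$ times this bound.
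\end{proof}

\subsection{Tensor networks and shallow circuits generate random rotations}

Let $n=D-1$. An \emph{elementary gate} on $n$ qubits is either a tensor product of single-qubit gates or one controlled-$Z$ gate on qubits $j,j+1$. We ignore global phases. In the real case $Y$ is represented by the real matrix $\mathrm iY$ whenever it is used as a gate.

\begin{lemma}\label{lem:teleport}
Let $W_1,\dots,W_m$ be elementary gates. There is a brickwork circuit of depth $D$ on $2n(m+1)$ qubits whose output consists, in order, of:
\begin{enumerate}
\item[(i)] $n$ zeros;
\item[(ii)] $m$ groups of $2n$ bits, encoding independent uniform Pauli strings $\sigma_1,\dots,\sigma_m$;
\item[(iii)] the outcome of measuring $W_m\sigma_m\cdots W_1\sigma_1|0^n\rangle$ in the computational basis.
\end{enumerate}
If the $W_j$ are real, so is the circuit.
\end{lemma}

\begin{proof}
Let $R=n(m+1)$, and name the qubits $p_1,q_1,\dots,p_R,q_R$ from left to right. For $1\le t\le nm$ we will choose a single-qubit gate $U_t$ and a bit $c_t$. All other $c_t$ are zero, and all $c_t$ are zero if $n=1$.

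Layer $1$ leaves the first $n$ pairs $(p_t,q_t)$ in the state $|00\rangle$ and puts the others in the state $(|00\rangle+|11\rangle)/\sqrt2$. For $2\le j\le D$, layer $j$ acts on $(q_t,p_{t+j-1})$ for each $1\le t\le R-j+1$, and trivially elsewhere. When $j<D$ these gates are swaps, and the names move with the qubits. In that case the swap in layer $2$ is combined with a controlled-$Z$ gate if $c_t=1$. By induction, $q_t$ and $p_{t+j-1}$ occupy positions $2t+j-2$ and $2t+j-1$ just before layer $j$, so this is a brickwork circuit.

In layer $D$, the gate on $(q_t,p_{t+n})$ has matrix elements
\[ \langle y|\,\text{gate}\,|a,a'\rangle=2^{-1/2}\langle a'|U_t\sigma^{(y)}|a\rangle, \]
where $\sigma^{(y)}$ runs over the four single-qubit Pauli matrices as $y$ runs over $\{0,1\}^2$. The gate is unitary because the Pauli matrices are orthogonal. In the end $p_1,\dots,p_n$ occupy the first $n$ positions, the outcomes $y_1,\dots,y_{nm}$ follow in order, and the last $n$ positions hold $q_{nm+1},\dots,q_R$.

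Let $a_t$ be the common value of $p_t$ and $q_t$ after layer $1$. The amplitude of the output $(0^n,y,z)$ is
\[
2^{-nm}\sum_a\prod_{t=1}^{nm}(-1)^{c_ta_ta_{t+1}}\langle a_{t+n}|U_t\sigma^{(y_t)}|a_t\rangle,
\]
where the first $n$ of the $a_t$ are zero and the last $n$ equal $z$. The sum is the path sum for the amplitude from $0^n$ to $z$ of a computation on $n$ logical qubits, indexed modulo $n$. At time $t$ this computation applies a controlled-$Z$ gate to qubits $t,t+1$ if $c_t=1$, and then applies $U_t\sigma^{(y_t)}$ to qubit $t$. It is unitary for every $y$, so $y$ is uniform.

Divide time into $m$ rounds of length $n$. A round with all $c_t=0$ applies a uniform Pauli string followed by any desired product of single-qubit gates. A round with all $U_t=I$, and with $c_t=1$ only at its $j$-th time for some $j<n$, applies controlled-$Z$ to $j,j+1$ followed by a uniform Pauli string. Controlled-$Z$ permutes the Pauli strings by conjugation, so the two operations can be exchanged by relabeling the outcomes of that round.
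\end{proof}

\begin{lemma}\label{lem:realize}
Every class contains, for all $T\ge1$, driven distributions on binary variables of the following kinds.
\begin{enumerate}
\item[(I)] For any $\ell\ge1$: each step is $g(\theta)$ from \eqref{eq:gtheta}, followed by an orthogonal map independent of $\theta$. The number of variables is at most $r^{O(1)}\ell T$.
\item[(II)] For any $s\ge1$, if $\kappa\ge1$: each step is a product of $s$ independent samples from an admissible distribution $\mu$ that depends only on the class. The number of variables is $O_r(sT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Tensor networks.} We let each of a sequence of uniform bits select one of two elements of $G$. For (I), the bits select $\exp(\pm\alpha2^{-i}J_j)$, with $w\ell$ bits per step. For (II), one bit for each $\gamma\in\Gamma$ selects $1$ or $\gamma$. The product of these $|\Gamma|$ selections has an admissible distribution, and we repeat it $s$ times per step. Let $L$ be the total number of bits. It remains to supply the block $z$.

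For general MPS, take any unit vector $v_0$, and choose a coordinate $j$ with $\E(v_T)_j^2\ge1/(r-1)$. Put
\[ P(x,z)=2^{-L}\,\frac{1+z(v_T)_j}2,\qquad z=\pm1,\qquad e(z)=ze_j. \]
Each row of a flattening is an affine function of a vector in $\R^{r-1}$, so the TT-rank$_\R$ is at most $r$. Condition \eqref{eq:readout} holds by the choice of $j$.

For Born machines, and hence for LPS, let $\psi_x$ be the result of applying the selected matrices to a fixed unit vector of $\R^r$ or $\C^r$. We represent a unit vector $\psi$ by the unit vector $(\psi\psi^\dagger-I/r)/\sqrt{1-1/r}$ of $V$. For an orthonormal basis $(\phi_z)$, labeled by distinct strings of $\lceil\log_2r\rceil$ bits, put
\[ P(x,z)=2^{-L}|\langle\phi_z,\psi_x\rangle|^2,\qquad e(z)=\phi_z\phi_z^\dagger-I/r. \]
Unused labels have probability zero and $e(z)=0$. Every flattening of the amplitude has rank at most $r$. For cuts inside $z$, this is because at most $r$ columns are nonzero. Moreover,
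\[ \E[\langle e(z),v_T\rangle\mid x]=\sqrt{1-1/r}\,\sum_z\langle\phi_z,v_T\phi_z\rangle^2. \]
Consider the standard basis, and the bases obtained from it by replacing one pair $e_i,e_j$ with $(e_i\pm e_j)/\sqrt2$ or, in the complex case, with $(e_i\pm\mathrm ie_j)/\sqrt2$. There are at most $r^2$ of these bases, and the sums over $z$ for all of them add up to at least $|v_T|^2=1$. One of them therefore satisfies \eqref{eq:readout}.

\emph{Circuits.} We use Lemma~\ref{lem:teleport} and represent states of the $n$ logical qubits in $V$ as above. The initial zeros are included in $x_1$.

Any non-identity Pauli string can be conjugated to $\pm Y_1$, and also to $\pm Z_1$, by $O(n^2)$ elementary Clifford gates. With real gates one can reach $\pm Y_1$ if the number of factors $Y$ is odd, and $\pm Z_1$ if it is even. Indeed, Hadamard and controlled-$Z$ gates generate swaps, the Hadamard gate exchanges $X$ and $Z$, and controlled-$Z$ maps $YY\mapsto XX$, $YZ\mapsto YI$ and $XZ\mapsto XI$. In particular, every $e^{tL_j}$ is a product of elementary gates over the relevant field.

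For a step of kind (I), do the following for $j=1,\dots,w$. Apply a Clifford circuit taking $S_j$ to $\pm Y_1$, then the $\ell$ gates $\exp(\mathrm i\alpha2^{-i}Y_1/2)$ for $1\le i\le\ell$, and then the inverse Clifford circuit. End the step with one identity gate. Now commute all the random Pauli strings of the step to its end. A Clifford gate maps the accumulated string to another Pauli string. A rotation has its angle reversed exactly when the accumulated string anticommutes with $Y_1$. Every gate is preceded by a fresh uniform string, so the accumulated strings at the different gates are independent and uniform. The step therefore equals $g(\theta)$ followed by an independent Pauli string. It uses $O(w(n^2+\ell))$ elementary gates.

For (II), the one-parameter groups $e^{tL_j}$ generate the connected group $G$. Write each $\gamma\in\Gamma$ as a finite product of such elements. For each factor $e^{tL_j}$ that occurs, list elementary gates for $W=e^{tL_j/2}$, followed by elementary gates for $W^{-1}$. Let $\mu$ be the distribution of the product of the whole list, with its random Pauli strings. It is supported on $G$, because real Pauli strings have determinant one when $n\ge2$.

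If all the strings are trivial, the product is $1$. Let $\sigma$ be a Pauli string anticommuting with $L_j$. If the only nontrivial string is $\sigma$ and it comes just before $W$, the product is $\sigma$. If it comes between $W$ and $W^{-1}$, the product is $W^{-1}\sigma W=\sigma e^{tL_j}$. The group generated by the support thus contains every factor, so $\mu$ is admissible. A step consists of $s$ copies of the list.

Finally we supply $z$. The Pauli strings $S$ that lie in $V$ form an orthogonal basis of $V$, so $\sum_S\Tr(Sv_T)^2=r$. Choose one with $\E\Tr(Sv_T)^2\ge1/r$, and append a Clifford circuit taking it to $\pm Z_1$. Let $z$ consist of all output bits after the last step. These bits determine the Pauli strings of the appended circuit, and hence the outcome $\zeta=\pm1$ of a measurement of $S$ on the state represented by $v_T$. With $e(z)=\zeta S/\sqrt r$,
\[ \E\langle e(z),v_T\rangle=\sqrt{1-1/r}\;\frac{\E\Tr(Sv_T)^2}{\sqrt r}\ge\beta.\qedhere \]
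\end{proof}

\subsection{Independent copies amplify the error}

\begin{lemma}\label{lem:copies}
Suppose that $\TV(P,Q)>\tau$ for every $Q$ with TT-rank$_{\R_{\ge0}}$ at most $K$. Let $P'$ consist of $m$ consecutive independent copies of $P$, followed by any number of constant variables. Then every $Q'$ with TT-rank$_{\R_{\ge0}}$ at most $K$ satisfies
\[ \TV(P',Q')\ge1-e^{-m\tau^2/2},\qquad\KL(P'\|Q')\ge m\tau^2. \]
\end{lemma}

\begin{proof}
Summing out the constant variables increases neither the rank nor the two errors, so we may ignore them. Let $F(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. We use the standard inequalities $1-F\le\TV\le\sqrt{1-F^2}$ and $\KL\ge-2\log F$.

Condition $Q'$ on values of the first $j-1$ copies, and sum out the copies after the $j$-th. This only changes the two boundary vectors of the $j$-th stretch of the MPS, and they remain non-negative. The resulting distribution has TT-rank$_{\R_{\ge0}}$ at most $K$, so its overlap $F$ with $P$ is at most $\sqrt{1-\tau^2}$. Carrying out the sum in $F(P',Q')$ from the last copy to the first gives $F(P',Q')\le(1-\tau^2)^{m/2}\le e^{-m\tau^2/2}$.
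\end{proof}

If $P$ is one of the distributions of Lemma~\ref{lem:realize}, then $P'$ lies in the same class. For circuits this uses that each copy has an even number of qubits.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m=\lceil2\tau^{-2}\log\frac2{1-\varepsilon}\rceil$. By Lemma~\ref{lem:copies}, if a distribution from Lemma~\ref{lem:realize} has at most $N/m$ variables and satisfies the hypotheses of Lemma~\ref{lem:confine} for some $K$, then the class contains a distribution on $N$ variables with $H_\varepsilon>K$. Note that $\eta=\sqrt{\Lambda/T}=32r^3/\sqrt T$.

(a) Use steps of kind (I) with $\ell=\lceil\log_2N\rceil$. For an absolute constant $C_1$, we can take
\[ T=\left\lfloor\frac{N}{r^{C_1}\log N\,\log\frac2{1-\varepsilon}}\right\rfloor. \]
If $T=0$ the claim is trivial. Otherwise $2^{-\ell}\le T^{-1/2}$. We apply Lemma~\ref{lem:ball} after conditioning on the independent orthogonal map in the step, and bound the norm of $M_{g_t}$ by $K$ times its largest entry. This gives
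\[ \|M_{g_t}\|\le K\big(2^{22}r^{28}/T\big)^\kappa. \]
For a large absolute constant $C_2$, the right side is at most $e^{-10}$ whenever $1\le K\le(T/r^{C_2})^\kappa$. For such $K$ we also have $T\ge r^{C_2}$ and $\log K\le r\log T$, so $Ke^{-T}<\tau$. Hence $H_\varepsilon\ge(T/r^{C_2})^\kappa$, which gives the claim.

(b) Use steps of kind (II), with $s$ given by Lemma~\ref{lem:gap}. By that lemma there are $c_0>0$ and $T_0$, depending only on $r$, such that the hypotheses of Lemma~\ref{lem:confine} hold whenever
\begin{equation}\label{eq:range}
T\ge T_0\qquad\text{and}\qquad K\le c_0T^\kappa.
\end{equation}
Each copy has $O_r(T)$ variables, so for large $N$ we can take $T=\Omega_{r,\varepsilon}(N)$. The finitely many remaining values of $N$ are covered by decreasing $c$, since $H_\varepsilon\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaling}]
For the upper bound, apply Proposition~\ref{prop:upper} with $\delta=r^CK^{-1/\kappa}$, which is at most $1/2$ for $K\ge K_0$. Then $\KL(P\|Q)\le-N\log(1-\delta)\le2N\delta$.

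For the lower bound, take a distribution of kind (II) with $T=\lceil(K/c_0)^{1/\kappa}\rceil$ steps. It satisfies \eqref{eq:range} for $K\ge K_0$ and has $O_r(K^{1/\kappa})$ variables. If $c_2$ is large enough, $m=\Omega_r(NK^{-1/\kappa})$ copies fit into $N$ variables. Lemmas~\ref{lem:confine} and \ref{lem:copies} give $\KL(P'\|Q)\ge m\tau^2$ for every $Q$ with TT-rank$_{\R_{\ge0}}$ at most $K$.
\end{proof}

\end{document}
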